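# Optimal Consistency and Robustness Guarantees for Convex Function Chasing in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider convex function chasing with untrusted advice. An algorithm is $(1+\varepsilon)$-consistent if it pays at most $1+\varepsilon$ times the cost of the advice, and $\beta$-robust if it pays at most $\beta$ times the offline optimum. It is known that $\beta$ can be polynomial in $1/\varepsilon$ on the line, and that it must be exponential if the dimension may grow with $1/\varepsilon$. We determine the worst-case tradeoff in every fixed dimension $d\ge2$, up to polynomial factors. For every $d$-dimensional norm, we give a $(1+\varepsilon)$-consistent algorithm with robustness $e^{(2-2/d)/\varepsilon}\,\mathrm{poly}(d/\varepsilon)$. We prove that the constant $2-2/d$ is optimal for the $\ell_1$ norm, so exponential robustness is necessary already in the plane. We also characterize the finite-dimensional norms for which the tradeoff is exponential. For $q$-uniformly smooth norms with $1<q\le2$, we show that the worst-case tradeoff is $\exp(\Theta(\varepsilon^{-1/q}))$.

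## 1 Introduction

In convex function chasing, an online algorithm moves a point in a normed space. In each round it sees a convex function, chooses a new position, and pays the function value there plus the distance moved. The problem is also called smoothed online convex optimization. In applications such as load balancing across data centers, the movement cost is a weighted $\ell_1$ distance (Lin et al., 2012).

Competitive analysis of this problem goes back to Friedman and Linial (1993). Sellke (2020) gives a $(d+1)$-competitive algorithm for every $d$-dimensional norm. A policy trained on past inputs may do much better on typical inputs, but it comes with no worst-case guarantee.

Learning-augmented algorithms treat the decisions of such a policy as advice. They aim to be $(1+\varepsilon)$-*consistent*, paying at most $1+\varepsilon$ times the cost of the advice. They also aim to be $\beta$-*robust*, paying at most $\beta$ times the offline optimum whatever the advice is.

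The best possible $\beta$ is understood at two extremes. On the line, it is polynomial in $1/\varepsilon$ (Rutten et al., 2023). In general, Christianson, Shen, and Wierman (2023) lose a factor $2^{O(1/\varepsilon)}$ over the competitive ratio. They show that an exponential loss is unavoidable, using instances whose dimension grows with $1/\varepsilon$. For a fixed norm in dimension $d\ge2$, the best published bounds that we know of are $\Omega(1/\varepsilon)$ and $2^{O(1/\varepsilon)}$.

In an application, the decision space is given and $\varepsilon$ is chosen afterward. This leaves two questions. Is the exponential loss necessary in a fixed space? If so, which norms cause it?

### 1.1 Our results

Let $\beta_X(\varepsilon)$ be the best robustness of a $(1+\varepsilon)$-consistent algorithm in the normed space $X$. We say that $X$ has a *sharp face* if its unit sphere contains a polytope such that, at every vertex, some hyperplane supports the unit ball without containing the whole polytope. In the plane, this means that the unit circle contains a segment with a corner at each end.

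**Theorem (Upper bounds; see Theorem 3.1).** *Let $X$ have dimension $d\ge2$ and let $0<\varepsilon<1$. Then*
$$\beta_X(\varepsilon)=O\big(d\,\varepsilon^{-4}e^{(2-2/d)/\varepsilon}\big).$$
*For fixed $X$ and $\varepsilon\to0$, we have $\ln\beta_X(\varepsilon)=o(1/\varepsilon)$ if $X$ has no sharp face. We have $\ln\beta_X(\varepsilon)=O(\varepsilon^{-1/q})$ if $X$ is $q$-uniformly smooth, where $1<q\le2$.*

One deterministic algorithm attains all three bounds. Each has a matching lower bound.

**Theorem (Lower bounds; see Section 4).** *For $d\ge2$ and $0<\varepsilon<1$,*
$$\beta_{\ell_1^d}(\varepsilon)\ge e^{-2}\varepsilon\,e^{(2-2/d)/\varepsilon}.$$
*As $\varepsilon\to0$, every finite-dimensional $X$ with a sharp face has $\ln\beta_X(\varepsilon)=\Omega(1/\varepsilon)$. For each $q\in(1,2]$, some $q$-uniformly smooth plane has $\ln\beta_X(\varepsilon)=\Omega(\varepsilon^{-1/q})$.*

Thus $\ell_1^d$ is the hardest $d$-dimensional space up to polynomial factors, and
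$$\sup_{\dim X=d}\ln\beta_X(\varepsilon)=\frac{2-2/d}{\varepsilon}\pm O\Big(\log\frac d\varepsilon\Big).$$
A finite-dimensional norm has an exponential tradeoff if and only if it has a sharp face. In dimension at least two, this includes every polyhedral norm. It also includes the nuclear and spectral norms on matrices of size at least $2\times2$. For an individual norm without a sharp face, we do not determine the exact subexponential rate in general.

The lower bounds use only line segments as requests and apply to randomized algorithms. They remain valid if consistency is required only when the advice is an optimal offline solution.

### 1.2 Overview of techniques

**Paying for a retreat.** Our algorithm stays on the segment between the advice and a competitive baseline. When the advice is much more expensive than the baseline, it uses its consistency allowance to retreat toward the baseline. The triangle inequality prices a retreat at twice its distance, since the algorithm may have to return. The true price can be lower, because the retreat may cancel part of the movement needed to follow the advice. We charge the true price.

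**Bounding the duration of a retreat.** A round in which retreating is expensive is certified by two dual vectors. Their difference is large on the vector from the baseline to the advice. It follows that the zonotope generated by the past moves is thin in the direction of their sum. The current move then increases its volume substantially. In dimension $d$, this volume grows at most as the $d$th power of the total cost, which yields the constant $2-2/d$. For the characterization, we take a limit of these certificates and obtain a sharp face.

**Forcing a slow retreat.** In the lower bounds, the advice cycles through the vertex directions of a face. Its path is a geodesic, so it wastes nothing that the algorithm could use. If the face is sharp, every retreat costs a fixed fraction of its distance. The algorithm can then shift only $O(\varepsilon)$ weight to the baseline each time the cost doubles. The same directions serve at every scale, so two dimensions suffice.

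### 1.3 Related work

**Competitive analysis of convex chasing.** Argue et al. (2020) and Sellke (2020) obtain competitive ratios linear in the dimension. Christianson (2026) proves a linear lower bound for every norm. We use Sellke's algorithm as a black box.

**Convex chasing with advice.** Consistency and robustness were formalized by Lykouris and Vassilvitskii (2018). On the line, Rutten et al. (2023) achieve robustness $O(\varepsilon^{-2})$ and prove a lower bound of $1/(2\varepsilon)$. Christianson, Handina, and Wierman (2022) combine the advice with a $C$-competitive baseline in any normed space. They obtain robustness $O(C/\varepsilon^2)$ with consistency $\varepsilon$ above the rectangular constant of the norm, which is at least $\sqrt2$. They reach consistency $1+\varepsilon$ when the advice and the baseline stay within a bounded distance.

The closest work is the DART algorithm of Christianson, Shen, and Wierman (2023), which removes the distance assumption at a loss of $2^{O(1/\varepsilon)}$. The outer structure of our algorithm is taken from these two papers: follow the advice while the baseline is expensive, and otherwise drift toward the baseline. Reserving the cost of returning to a reference algorithm is also used by Li, Yang, and Ren (2023). Our contributions are the analysis of the exactly priced retreat and the lower bounds.

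**Combining online algorithms.** Blum and Burch (2000) combine algorithms for metrical task systems with an additive term proportional to the diameter. Antoniadis et al. (2020) apply such combinations to untrusted predictions. Our guarantees have no additive term and allow unbounded spaces. Our volume potential is analogous to the log-determinant potential in online linear learning (see Abbasi-Yadkori et al., 2011).

## 2 Model

Let $X$ be a real normed space with unit ball $\mathbb B$, dual norm $\|\cdot\|_*$, and dual unit ball $\mathbb B^*$. A functional $\phi\in\mathbb B^*$ *norms* a vector $u$ if $\phi(u)=\|u\|$. Every vector has a norming functional.

An input consists of a starting point $x_0$, convex functions $f_1,\dots,f_T:X\to[0,\infty)$, and advice points $a_1,\dots,a_T$. In round $t$, the algorithm sees $f_t$ and $a_t$ and chooses $x_t$. It does not know $T$. Its cost through round $t$ is
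$$C_t=\sum_{u=1}^t\big(f_u(x_u)+\|x_u-x_{u-1}\|\big).$$
We may also simulate an online *baseline* with positions $r_t$. Put $a_0=r_0=x_0$, and define the cost $A_t$ of the advice and the cost $B_t$ of the baseline in the same way. Then $\|a_t-r_t\|\le A_t+B_t$. Let $\mathrm{OPT}$ be the infimum of the total cost over all sequences of positions.

An algorithm is $(1+\varepsilon)$-consistent if $C_T\le(1+\varepsilon)A_T$ on every input. It is $\beta$-robust if $C_T\le\beta\,\mathrm{OPT}$ on every input. For randomized algorithms, we use expected costs against an oblivious adversary. Let $\beta_X(\varepsilon)$ be the infimum of the $\beta$ for which one algorithm has both properties.

We use the following result of Sellke (2020, Theorem 1.1): in every $d$-dimensional normed space, some deterministic online algorithm has cost at most $(d+1)\mathrm{OPT}$ on every input.

Formally, $X$ has a *sharp face* if there are unit vectors $u_1,\dots,u_k$ such that

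- their convex hull lies in the unit sphere, and
- each $u_i$ has a norming functional that does not norm all of $u_1,\dots,u_k$.

Smooth norms and strictly convex norms have no sharp face.

Let $1<q\le2$ and $p=q/(q-1)$. We call $X$ *$q$-uniformly smooth with constant $K$* if
$$\|\phi-\psi\|_*\le K\Big(1-\Big\|\frac{\phi+\psi}2\Big\|_*\Big)^{1/p}\qquad\text{for all }\phi,\psi\in\mathbb B^*.$$
By the duality of Lindenstrauss (1963), such a $K$ exists exactly when the modulus of smoothness of $X$ is $O(\tau^q)$. We use only the displayed form.

## 3 Consistency and robustness guarantees

We combine the advice with an arbitrary baseline. Choosing Sellke's algorithm as the baseline gives the upper bounds of Section 1.1.

**Theorem 3.1.** *For every normed space $X$ and $\varepsilon\in(0,1)$, there is a deterministic online algorithm with*
$$C_T\le\min\{(1+\varepsilon)A_T,\ MB_T\}$$
*for every input and baseline. The factor $M$ satisfies the following bounds.*

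1. *In every space, $M=O(\varepsilon^{-2}e^{2/\varepsilon})$.*
2. *If $\dim X=d\ge2$, then $M=O(\varepsilon^{-4}e^{(2-2/d)/\varepsilon})$.*
3. *If $X$ is finite-dimensional and has no sharp face, then $\ln M=o(1/\varepsilon)$ as $\varepsilon\to0$.*
4. *If $X$ is $q$-uniformly smooth with constant $K$, then $\ln M=O((K+1)\varepsilon^{-1/q})$.*

*The constants in parts 1, 2, and 4 are absolute.*

Section 3.1 defines the retreat rule. Sections 3.2 and 3.3 bound how long a retreat can last. Section 3.4 turns these bounds into the theorem.

### 3.1 Retreating from the advice

Fix $\delta\in(0,1)$. Consider vectors $z_0,\dots,z_n$ and numbers $0<s_0<\dots<s_n$. Write $v_i=z_i-z_{i-1}$ and $h_i=s_i-s_{i-1}$, and assume that
$$2\|z_0\|\le s_0\qquad\text{and}\qquad\|v_i\|\le h_i\quad(1\le i\le n).$$
In particular, $\|z_i\|<s_i$. In the algorithm, $z_i$ will be the vector from the baseline to the advice, and $h_i$ their combined cost in one round.

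Let $\lambda_0=1$. For $i\ge1$, let $\lambda_i$ be the smallest $\lambda\in[0,\lambda_{i-1}]$ satisfying
$$\|\lambda z_i-\lambda_{i-1}z_{i-1}\|+\lambda(h_i-\|v_i\|)+(1-\lambda)\|z_i\|-(1-\lambda_{i-1})\|z_{i-1}\|\le(1+\delta)h_i.\tag{1}$$
Here $\lambda$ is the weight on the advice. The left side accounts for movement, for the function value, and for the change in distance to the advice. It is continuous in $\lambda$ and is at most $h_i$ at $\lambda=\lambda_{i-1}$. Hence $\lambda_i$ exists, and equality holds in (1) if $\lambda_i>0$.

We call the sequence a *retreat* if $\lambda_n>0$. Step $i$ has *length* $\ell_i=\ln(s_i/s_{i-1})$. Let $L_X(\delta)$ be the supremum of the total length $\ln(s_n/s_0)$ over all retreats. We write
$$\mu_i=1-\lambda_i,\qquad m_i=\min\{\lambda_i,\mu_i\},\qquad b_i=\lambda_{i-1}-\lambda_i.$$
Note that $\sum_ib_i\le1$.

**Lemma 3.2.** *For each step $i$ of a retreat, there are $\phi_i,\psi_i\in\mathbb B^*$ such that the numbers*
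$$D_i=\frac{(\psi_i-\phi_i)(z_{i-1})}2\qquad\text{and}\qquad y_i=1-\frac{(\phi_i+\psi_i)(v_i)}{2h_i}\ge0$$
*satisfy*
$$2b_iD_i\ge(\delta+m_iy_i)h_i.\tag{2}$$
*In particular, $b_i>0$ and $0<D_i<s_{i-1}$. Each step also satisfies*
$$2b_is_{i-1}\ge m_i\big(h_i-\|z_i\|+\|z_{i-1}\|\big).\tag{3}$$

*Proof.* Let $\phi_i$ norm $\lambda_iz_i-\lambda_{i-1}z_{i-1}=\lambda_iv_i-b_iz_{i-1}$, and let $\psi_i$ norm $z_i$. Equality in (1) can be rewritten as
$$\mu_i\|z_i\|-\mu_{i-1}\|z_{i-1}\|-b_i\phi_i(z_{i-1})=\delta h_i+\lambda_i\big(\|v_i\|-\phi_i(v_i)\big)+\mu_ih_i.\tag{4}$$
The left side is at most $\mu_i(\|z_i\|-\|z_{i-1}\|)+2b_is_{i-1}$, and the right side is at least $\mu_ih_i$. Since $h_i-\|z_i\|+\|z_{i-1}\|\ge0$, this gives (3).

Next,
$$\mu_i\|z_i\|-\mu_{i-1}\|z_{i-1}\|\le\psi_i(\mu_iz_i-\mu_{i-1}z_{i-1})=\mu_i\psi_i(v_i)+b_i\psi_i(z_{i-1}).$$
Substituting in (4) gives
$$2b_iD_i\ge\delta h_i+\lambda_i\big(\|v_i\|-\phi_i(v_i)\big)+\mu_i\big(h_i-\psi_i(v_i)\big).$$
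Both expressions in parentheses are nonnegative. Since $h_i-\|v_i\|\le h_i-\psi_i(v_i)$, we also have
$$2y_ih_i\le\big(\|v_i\|-\phi_i(v_i)\big)+2\big(h_i-\psi_i(v_i)\big).$$
So the two expressions sum to at least $y_ih_i$, and (2) follows. Finally, $D_i\le\|z_{i-1}\|<s_{i-1}$. ∎

Inequality (2) implies $h_i/s_{i-1}\le2b_i/\delta$, and hence
$$\ell_i\le\ln(1+2b_i/\delta)\le2b_i/\delta.\tag{5}$$

**Lemma 3.3.** *In every normed space, $L_X(\delta)\le2/\delta$. For $\theta>0$, the steps of a retreat with $m_i<\theta$ have total length at most $4\theta/\delta+\ln(3/\delta)$.*

*Proof.* Summing (5) proves the first claim. The steps with $\mu_i<\theta$ form a prefix, on which $\sum b_i\le\theta$. The steps with $\lambda_i<\theta$ form a suffix. The first step of this suffix has length at most $\ln(1+2/\delta)\le\ln(3/\delta)$, and its other steps have $\sum b_i\le\theta$. Applying (5) proves the second claim. ∎

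### 3.2 A volume argument

**Lemma 3.4.** *If $\dim X=d\ge2$, then*
$$L_X(\delta)\le\frac{2-2/d}{\delta}+2\ln\frac3\delta+26.$$

*Proof.* Fix a retreat of total length $\ell$. Define the convex bodies
$$P_i=\frac{s_0}4\mathbb B+[0,v_1]+\dots+[0,v_i],$$
and let $V_i$ be the volume of $P_i$. The volumes are nondecreasing. Since $P_n\subseteq s_n\mathbb B$,
$$\ln(V_n/V_0)\le d(\ell+\ln4).\tag{6}$$

We first bound the width of $P_{i-1}$ under $\chi=\phi_i+\psi_i$, meaning the length of the interval $\chi(P_{i-1})$. Every vector $v$ satisfies
$$|\chi(v)|+|(\psi_i-\phi_i)(v)|=2\max\{|\phi_i(v)|,|\psi_i(v)|\}\le2\|v\|.$$
Widths add under Minkowski sums, and the ball $(s_0/4)\mathbb B$ has width at most $s_0$. The width of $P_{i-1}$ is therefore at most
$$s_0+\sum_{j<i}\big(2h_j-(\psi_i-\phi_i)(v_j)\big)=2s_{i-1}-2D_i-s_0+(\psi_i-\phi_i)(z_0)\le2(s_{i-1}-D_i).$$
The last step uses $2\|z_0\|\le s_0$.

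Put $y=\min\{y_i,1\}$. We claim that
$$\frac{V_i}{V_{i-1}}\ge1+\frac{(1-y)h_i}{s_{i-1}-D_i}.\tag{7}$$
This is clear if $y=1$. Otherwise $\chi(v_i)=2(1-y)h_i>0$. Measured in units of $v_i$, every chord of $P_{i-1}$ parallel to $v_i$ then has length at most $(s_{i-1}-D_i)/((1-y)h_i)$. Adding $[0,v_i]$ lengthens each chord by one unit. Fubini's theorem gives (7).

Now let $c=1/(d-1)\le1$, and consider a step with $m_i\ge3\delta$. By (2) and (7),
$$\frac{2b_i}\delta+c^2\ln\frac{V_i}{V_{i-1}}\ge\int_0^{h_i}\left(\frac{1+3y}{D_i}+\frac{c^2(1-y)}{s_{i-1}-D_i+u}\right)du.$$
By the Cauchy–Schwarz inequality, the integrand is at least
$$\frac{\big(\sqrt{1+3y}+c\sqrt{1-y}\big)^2}{s_{i-1}+u}\ge\frac{(1+c)^2}{s_{i-1}+u}.$$
Here we used $\sqrt{1+3y}\ge1+y$ and $c\sqrt{1-y}\ge c-y$, which hold for $y\in[0,1]$. Since $1+c=cd$, integration gives
$$\frac{2b_i}\delta+c^2\ln\frac{V_i}{V_{i-1}}\ge c^2d^2\ell_i.$$

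By Lemma 3.3, the steps with $m_i<3\delta$ have total length at most $\ell'=12+\ln(3/\delta)$. Summing over the other steps and using (6), we obtain
$$c^2d^2(\ell-\ell')\le\frac2\delta+c^2d(\ell+\ln4).$$
Since $c^2(d^2-d)=d/(d-1)$, this rearranges to
$$\ell\le\frac{2(d-1)}{d\delta}+\frac{d\ell'+\ln4}{d-1}\le\frac{2-2/d}\delta+2\ell'+2.\qquad∎$$

### 3.3 Norms without a sharp face

**Lemma 3.5.** *If $X$ is finite-dimensional and has no sharp face, then $L_X(\delta)=o(1/\delta)$ as $\delta\to0$.*

*Proof.* Suppose that the conclusion fails. Then there are $\alpha>0$ and a sequence $\delta\to0$ for which retreats of total length at least $3\alpha/\delta$ exist. We construct a sharp face. Throughout, $\delta\le1/2$ is a sufficiently small member of this sequence.

*Choosing a window.* Since $\lambda_i$ is decreasing, the steps with $m_i\ge\sqrt\delta$ form an interval $I=\{j+1,\dots,j'\}$. Let $I'=\{k\in I:s_k\ge s_j/\delta\}$. By Lemma 3.3, the steps outside $I'$ have total length at most
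$$4/\sqrt\delta+\ln(3/\delta)+\ln(1/\delta)\le\alpha/\delta.$$
Hence $I'$ has total length at least $2\alpha/\delta$.

For $k\in I$, define
$$F_k=\sum_{i=j+1}^kb_i\sqrt{\frac{s_{i-1}}{s_k}},\qquad w_k=\sqrt{\frac{s_k}{s_{k-1}}}-1\ge\frac{\ell_k}2.$$
Exchanging the order of summation gives
$$\sum_{k\in I}w_kF_k=\sum_{i\in I}b_i\sqrt{s_{i-1}}\sum_{k=i}^{j'}\big(s_{k-1}^{-1/2}-s_k^{-1/2}\big)\le1.$$
Since $\sum_{k\in I'}w_k\ge\alpha/\delta$, we can fix $k\in I'$ with $F_k\le\delta/\alpha$. In particular,
$$\sum_{i=j+1}^kb_is_{i-1}\le s_kF_k\le\frac{\delta s_k}\alpha.\tag{8}$$

*Estimates on the window.* Let $H=s_k-s_j\ge(1-\delta)s_k$ and $\bar z_\delta=z_k/s_k$. Draw $i\in\{j+1,\dots,k\}$ with probability $h_i/H$, and set $(U,\phi)=(v_i/h_i,\phi_i)\in\mathbb B\times\mathbb B^*$.

The identity $s_k\bar z_\delta=z_j+H\,\mathbb E[U]$ gives
$$\|\bar z_\delta-\mathbb E[U]\|\le2s_j/s_k\le2\delta.\tag{9}$$
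Summing (3) and using (8) gives $\sqrt\delta\,(H-\|z_k\|)\le2\delta s_k/\alpha$. Thus
$$1\ge\|\bar z_\delta\|\ge1-\delta-2\sqrt\delta/\alpha.\tag{10}$$
Likewise, (2) and (8) give $\sqrt\delta\sum_iy_ih_i\le2\delta s_k/\alpha$, where the sum is over the window. Since $1-\phi_i(v_i/h_i)\le2y_i$,
$$\mathbb E[1-\phi(U)]\le8\sqrt\delta/\alpha.\tag{11}$$

Finally, put $g_i=1-\phi_i(\bar z_\delta)$. The quantity $s_l-\phi_i(z_l)$ is nondecreasing in $l$, so
$$0<2D_i\le s_{i-1}-\phi_i(z_{i-1})\le s_kg_i.$$
We also have $2D_i\le2s_{i-1}$. Using the geometric mean of these two bounds in (2) gives $\delta h_i\le b_i\sqrt{2s_{i-1}s_kg_i}$. Consequently,
$$\mathbb E\big[(1-\phi(\bar z_\delta))^{-1/2}\big]\le\frac{\sqrt2\,s_kF_k}{\delta H}\le\frac3\alpha.\tag{12}$$

*Passing to the limit.* The set $\mathbb B\times\mathbb B^*$ is compact. Along a subsequence, $\bar z_\delta$ converges to some $\bar z$, and the law of $(U,\phi)$ converges weakly. Let $(U,\phi)$ now have the limit law.

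By (9)–(11), we have $\mathbb E[U]=\bar z$, $\|\bar z\|=1$, and $\phi(U)=1$ almost surely. By (12), $\mathbb E[(1-\phi(\bar z)+\eta)^{-1/2}]\le3/\alpha$ for every $\eta>0$. Hence $\phi(\bar z)<1$ almost surely. So $U$ almost surely belongs to
$$S=\{u\in\mathbb B:\ \phi'(u)=1>\phi'(\bar z)\text{ for some }\phi'\in\mathbb B^*\}.$$

In finite dimension, this implies that $\mathbb E[U]$ lies in the convex hull of $S$, without taking a closure. Indeed, otherwise some hyperplane through $\mathbb E[U]$ has $S$ on one side. Then $U$ lies in this hyperplane almost surely, and induction on the dimension gives a contradiction.

Thus $\bar z$ is a convex combination, with positive weights, of finitely many unit vectors in $S$. A functional norming $\bar z$ norms all of them, so their convex hull lies in the unit sphere. Each of them has a norming functional that is less than one at $\bar z$, and this functional cannot norm all of them. They form a sharp face. ∎

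Uniform smoothness gives an explicit rate.

**Lemma 3.6.** *If $X$ is $q$-uniformly smooth with constant $K$, then $L_X(\delta)\le(6K+5)\delta^{-1/q}$.*

Appendix A.1 contains the proof.

### 3.4 The full algorithm

> **Algorithm 1: Combining the advice with a baseline**
>
> Set $\gamma=\varepsilon^2/6$, $\delta=\varepsilon-\varepsilon^2/2$, $z_0=0$, and $\lambda_0=1$. In round $t=1,2,\dots$:
>
> 1. Observe $f_t$, $a_t$, and $r_t$. Set $z_t=a_t-r_t$, $v_t=z_t-z_{t-1}$, and $h_t=(A_t-A_{t-1})+(B_t-B_{t-1})$.
> 2. If $B_t\ge\gamma A_t$, set $\lambda_t=1$. This is a *following round*.
> 3. Otherwise, let $\lambda_t$ be the smallest $\lambda\in[0,\lambda_{t-1}]$ satisfying (1) with $i=t$. This is a *retreating round*.
> 4. Move to $x_t=r_t+\lambda_tz_t$.

*Proof of Theorem 3.1.* The definitions give $\|v_t\|+f_t(a_t)\le h_t$. In particular, step 3 is well defined.

**Consistency.** Let $\Psi_t=C_t+\|x_t-a_t\|=C_t+(1-\lambda_t)\|z_t\|$. In a following round, the triangle inequality gives $\Psi_t-\Psi_{t-1}\le A_t-A_{t-1}$.

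In a retreating round,
$$\|x_t-x_{t-1}\|\le\|r_t-r_{t-1}\|+\|\lambda_tz_t-\lambda_{t-1}z_{t-1}\|.$$
Convexity and nonnegativity of $f_t$ give
$$f_t(x_t)\le f_t(r_t)+\lambda_tf_t(a_t)\le f_t(r_t)+\lambda_t(h_t-\|v_t\|).$$
Together with (1), these imply
$$\Psi_t-\Psi_{t-1}\le(B_t-B_{t-1})+(1+\delta)h_t\le(1+\delta)(A_t-A_{t-1})+3(B_t-B_{t-1}).$$

Let $t'$ be the last retreating round up to $t$, if there is one. The baseline's cost over all retreating rounds up to $t$ is at most $B_{t'}<\gamma A_{t'}\le\gamma A_t$. Hence, for every $t$,
$$C_t\le\Psi_t\le(1+\delta+3\gamma)A_t=(1+\varepsilon)A_t.\tag{13}$$

**Robustness.** Let $\tau$ be the last following round, or $0$ if there is none. Let $n$ be the last round in $[\tau,T]$ with $\lambda_n>0$. Choose any $s_0>4B_T/\gamma$. Since $A_\tau\le B_\tau/\gamma$,
$$s_0\ge2(A_\tau+B_\tau)\ge2\|z_\tau\|.$$

Among rounds $\tau+1,\dots,n$, those with $h_t=0$ change neither $z_t$ nor $\lambda_t$. Indeed, (1) then reads $2(\lambda_{t-1}-\lambda)\|z_t\|\le0$, and $z_t=0$ would give $\lambda_t=0$. After deleting these rounds, we obtain a retreat starting from $z_\tau$ and $s_0$. Thus
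$$A_n\le s_0+\sum_{t=\tau+1}^nh_t\le e^{L_X(\delta)}s_0.$$

After round $n$, the algorithm follows the baseline. It pays at most $\|z_n\|+B_T-B_n\le A_n+B_T$ in those rounds. By (13), $C_T\le3A_n+B_T$. Letting $s_0$ decrease to $4B_T/\gamma$ gives $C_T\le MB_T$ with
$$M=73\,\varepsilon^{-2}e^{L_X(\delta)}.$$
We have $\varepsilon/2\le\delta\le\varepsilon$ and $1/\delta\le1/\varepsilon+1$. Parts 1–4 now follow from Lemmas 3.3–3.6, respectively. ∎

Besides simulating the baseline, each round needs two values of $f_t$ and the solution of one convex inequality in one variable. The algorithm does not use $d$, $q$, or $K$.

## 4 Lower bounds

All three lower bounds come from one construction. In this section, $X$ is finite-dimensional and $0<\varepsilon<1$.

We may assume that the algorithm is deterministic. Replacing each random position by its mean gives an online algorithm, and by convexity its cost is at most the original expected cost.

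To *request* a compact convex set $Q$ means to present the function $2\operatorname{dist}(\cdot,Q)$. Replacing each position by a nearest point of the requested set does not increase the total cost. We may therefore assume that the algorithm always moves into the requested set.

**Lemma 4.1.** *Let $v_1,\dots,v_k\in X$ and $z=\sum_iv_i$ satisfy $\sum_i\|v_i\|=\|z\|=1$. Let $\kappa>0$ and $\phi_1,\dots,\phi_k\in\mathbb B^*$ satisfy $\phi_i(z)\le1-\kappa$ for all $i$. Put $\xi=1-\sum_i\phi_i(v_i)\ge0$. Then*
$$\beta_X(\varepsilon)\ge e^{-2}\varepsilon\exp\Big(\frac\kappa{\varepsilon+\xi}\Big).$$

*Proof.* Let $\psi$ norm $z$. It then norms every $v_i$. Hence the functionals $\chi_i=\psi-\phi_i$ satisfy
$$\chi_i(v_l)\ge0\ \text{ for all }l,\qquad\chi_i(z)\ge\kappa,\qquad\sum_i\chi_i(v_i)=\xi.$$

Fix $h>0$ and an integer $n\ge1$, and write $R_j=(1+h)^j$. The input starts at $x_0=z$ and has cycles $j=0,\dots,n-1$. In cycle $j$, the advice starts at $R_jz$ and makes the $k$ moves $hR_jv_1,\dots,hR_jv_k$, ending at $R_{j+1}z$. In each round, we request the segment from the origin to the new advice point.

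Consider move $i$ of cycle $j$. The advice goes from $a$ to $a'=a+hR_jv_i$. The algorithm goes from $x=\lambda a$ to $x'=\lambda'a'$, where $\lambda,\lambda'\in[0,1]$. Define its *waste* as
$$w=\|x'-x\|-\psi(x'-x)\ge0.$$
Since $\|x'-x\|\ge\phi_i(x'-x)$,
$$w\ge\chi_i(x-x')=(\lambda-\lambda')\chi_i(a)-\lambda'hR_j\chi_i(v_i).$$
The point $a$ is $R_jz$ plus a nonnegative combination of the $v_l$, so $\chi_i(a)\ge\kappa R_j$. If $\lambda\ge\lambda'$, it follows that
$$\kappa(\lambda-\lambda')\le w/R_j+h\chi_i(v_i).$$
This also holds if $\lambda<\lambda'$, because its right side is nonnegative.

Let $W_j$ be the total waste in cycle $j$, and let $\lambda^*$ be the value of $\lambda$ after the last cycle. Summing over all moves gives
$$\kappa(1-\lambda^*)\le\sum_{j=0}^{n-1}\frac{W_j}{R_j}+\xi hn.\tag{14}$$

We bound the waste using consistency. Suppose that the input ends after cycle $J$ with one more request, the single point $R_{J+1}z$, where the advice stays. The advice pays $R_{J+1}-1$, which is optimal on this input. The algorithm pays at least $R_{J+1}-1+\sum_{j\le J}W_j$. Since it is online, its earlier moves do not depend on this ending. Therefore
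$$\sum_{j=0}^JW_j\le\varepsilon(R_{J+1}-1)=\varepsilon h\sum_{j=0}^JR_j\qquad\text{for every }J<n.$$
The weights $1/R_j$ are positive and decreasing, so summation by parts gives $\sum_jW_j/R_j\le\varepsilon hn$. By (14),
$$\kappa(1-\lambda^*)\le(\varepsilon+\xi)hn.$$

Choose $h=(1-\varepsilon)\kappa/((\varepsilon+\xi)n)$, so that $\lambda^*\ge\varepsilon$. Now end the input after all $n$ cycles by requesting $\{0\}$. The algorithm pays at least $\varepsilon(1+h)^n$. Every request contains the origin, so $\mathrm{OPT}\le1$. Letting $n\to\infty$ yields
$$\beta_X(\varepsilon)\ge\varepsilon\exp\Big(\frac{(1-\varepsilon)\kappa}{\varepsilon+\xi}\Big).$$
The claim follows because $\varepsilon\kappa/(\varepsilon+\xi)\le\kappa\le2$. ∎

### 4.1 Dependence on the dimension

**Theorem 4.2.** *For every $d\ge2$, we have $\beta_{\ell_1^d}(\varepsilon)\ge e^{-2}\varepsilon\,e^{(2-2/d)/\varepsilon}$.*

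*Proof.* Let $v_i$ be the $i$th standard basis vector divided by $d$. Let $\phi_i$ have coordinate $i$ equal to $1$ and all other coordinates equal to $-1$. Then $\phi_i(v_i)=1/d$ and $\phi_i(z)=2/d-1$. Lemma 4.1 applies with $\kappa=2-2/d$ and $\xi=0$. ∎

This is within a factor $O(d\varepsilon^{-5})$ of the upper bound for all $d$-dimensional norms. Every weighted $\ell_1$ norm with positive weights is isometric to $\ell_1^d$ and has the same tradeoff.

### 4.2 Dependence on the norm

**Theorem 4.3.** *Let $X$ be finite-dimensional. As $\varepsilon\to0$, we have $\ln\beta_X(\varepsilon)=\Theta(1/\varepsilon)$ if $X$ has a sharp face, and $\ln\beta_X(\varepsilon)=o(1/\varepsilon)$ otherwise.*

*Proof.* The upper bounds follow from parts 1 and 3 of Theorem 3.1 with Sellke's baseline.

Suppose that $u_1,\dots,u_k$ form a sharp face, and put $v_i=u_i/k$. Their sum $z$ lies on the unit sphere. Choose $\phi_i$ to norm $u_i$ but not all of $u_1,\dots,u_k$. Then $\phi_i(z)<1$. Lemma 4.1 applies with $\xi=0$ and $\kappa=1-\max_i\phi_i(z)>0$. ∎

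If $d\ge2$ and the unit ball is a polytope, the endpoints of any edge form a sharp face, since every vertex is exposed. By the Hahn–Banach theorem, a sharp face of a subspace is also a sharp face of the whole space. This covers the nuclear and spectral norms, which restrict to $\ell_1$ and $\ell_\infty$ on diagonal matrices.

The last theorem shows that rates strictly between polynomial and exponential occur in the plane.

**Theorem 4.4.** *For every $q\in(1,2]$, there is a two-dimensional $q$-uniformly smooth space $X$ with $\ln\beta_X(\varepsilon)=\Theta(\varepsilon^{-1/q})$ as $\varepsilon\to0$.*

*Proof.* Let $p=q/(q-1)$. Let the unit ball of $X$ be the Minkowski sum of the planar $\ell_q$ ball and the segment $[-1,1]\times\{0\}$. Writing $\phi^{(1)}$ for the first coordinate of $\phi$, the dual norm is
$$\|\phi\|_*=|\phi^{(1)}|+\|\phi\|_p.$$
Appendix A.2 shows that $X$ is $q$-uniformly smooth with constant $25$. Part 4 of Theorem 3.1 then gives the upper bound.

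For the lower bound, let $v_\pm=(\pm1,1)/2$ and $z=(0,1)$. The points $(\pm1,1)$ and $z$ lie in the unit ball, and the functional $(0,1)\in\mathbb B^*$ equals one on them. Thus $\|v_\pm\|=1/2$ and $\|z\|=1$.

Put $\sigma=\varepsilon^{1/p}$ and $N=\sigma+(1+\sigma^p)^{1/p}$. Then $1+\sigma\le N\le1+\sigma+\varepsilon$. The functionals $\phi_\pm=(\pm\sigma,1)/N$ have dual norm one. They satisfy the hypotheses of Lemma 4.1 with
$$\kappa=1-\frac1N\ge\frac\sigma2\qquad\text{and}\qquad\xi=1-\frac{1+\sigma}N\le\varepsilon.$$
Hence $\beta_X(\varepsilon)\ge e^{-2}\varepsilon\exp(\varepsilon^{-1/q}/4)$. ∎

## A Omitted Proofs

### A.1 Proof of Lemma 3.6

Fix a retreat. Since $\|v_i\|\le h_i$, we have $y_i\ge1-\|(\phi_i+\psi_i)/2\|_*$. Uniform smoothness gives
$$0<2D_i\le Ky_i^{1/p}s_{i-1}.$$
We also have $\delta+m_iy_i\ge\delta^{1/q}(m_iy_i)^{1/p}$. Substituting both bounds in (2) gives
$$\ell_i\le\frac{h_i}{s_{i-1}}\le K\delta^{-1/q}\,b_im_i^{-1/p}.$$

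First consider the steps with $\lambda_i\ge\lambda_{i-1}/2$. Each satisfies
$$b_im_i^{-1/p}\le b_i\mu_i^{-1/p}+2b_i\lambda_{i-1}^{-1/p}\le\int_{\mu_{i-1}}^{\mu_i}u^{-1/p}\,du+2\int_{\lambda_i}^{\lambda_{i-1}}u^{-1/p}\,du.$$
Since $\int_0^1u^{-1/p}du=q\le2$, these steps have total length at most $6K\delta^{-1/q}$.

Every other step at least halves $\lambda$, so the $j$th such step has $b_i\le2^{1-j}$. By (5) and the inequality $\ln(1+u)\le\sqrt u$, these steps have total length at most
$$\sum_{j\ge1}\sqrt{2^{2-j}/\delta}\le5\delta^{-1/2}\le5\delta^{-1/q}.$$
Adding the two bounds proves the lemma. ∎

### A.2 Smoothness of the norm in Theorem 4.4

Let $\phi,\psi\in\mathbb B^*$ and $\Delta=2-\|\phi+\psi\|_*$. We show that $\|\phi-\psi\|_*\le17\Delta^{1/p}$. This gives the constant $17\cdot2^{1/p}\le25$. The claim is immediate if $\Delta>1/2$, so assume that $\Delta\le1/2$.

The triangle inequality in the first coordinate gives
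$$\Delta\ge(1-\|\phi\|_*)+(1-\|\psi\|_*)+\big(\|\phi\|_p+\|\psi\|_p-\|\phi+\psi\|_p\big).\tag{15}$$
All three terms are nonnegative. Since $\|\cdot\|_p\le\|\cdot\|_*\le2\|\cdot\|_p$, both $\|\phi\|_p$ and $\|\psi\|_p$ are at least $1/4$.

Put $\hat\phi=\phi/\|\phi\|_p$ and $\hat\psi=\psi/\|\psi\|_p$. Apply the triangle inequality to
$$\phi+\psi=\tfrac14(\hat\phi+\hat\psi)+\big(\|\phi\|_p-\tfrac14\big)\hat\phi+\big(\|\psi\|_p-\tfrac14\big)\hat\psi.$$
Together with (15), this gives $\|(\hat\phi+\hat\psi)/2\|_p\ge1-2\Delta$.

For $p\ge2$, Clarkson's inequality (1936) states that unit vectors $u,v$ of $\ell_p$ satisfy $\|(u+v)/2\|_p^p+\|(u-v)/2\|_p^p\le1$. Hence
$$\|(\hat\phi-\hat\psi)/2\|_p^p\le1-(1-2\Delta)^p\le2p\Delta.$$
It follows that $\|\hat\phi-\hat\psi\|_*\le4(2p\Delta)^{1/p}\le8\Delta^{1/p}$.

The map $u\mapsto u/\|u\|_*$ is $2$-Lipschitz on $\{u:\|u\|_*\ge1\}$, which contains $\hat\phi$ and $\hat\psi$. Therefore $\phi/\|\phi\|_*$ and $\psi/\|\psi\|_*$ are within $16\Delta^{1/p}$ of each other. By (15), their distances to $\phi$ and $\psi$ sum to at most $\Delta$. We conclude that
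$$\|\phi-\psi\|_*\le16\Delta^{1/p}+\Delta\le17\Delta^{1/p}.\qquad∎$$
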